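# Momentum Decay Can Replace Learning Rate Decay, and Only Demon Does So Without Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The Demon rule of Chen, Wolfe, Li and Kyrillidis keeps the learning rate constant and decays the momentum. We ask whether this can match the best learning rate schedule, and whether the shape of the decay matters. For stochastic minimization of convex Lipschitz functions, we determine the worst-case error of the last iterate, up to a universal constant, for every constant learning rate and every nonincreasing momentum schedule. Over $T$ steps, tuned Demon attains the minimax error $(1+o(1))GD/\sqrt T$, leading constant included, exactly when $\log T\ll 1/(1-\beta_{\rm init})\ll\sqrt T$. Conversely, every decay schedule that attains this constant asymptotically satisfies the equation that defines Demon. Constant, linear, exponential and cosine momentum lose unbounded factors, whose orders we determine.

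## 1 Introduction

**Motivation.** Consider a convex $G$-Lipschitz function with a minimizer within distance $D$ of the starting point. The minimax error after $T$ subgradient steps is $GD/\sqrt{T+1}$ [6]. The last iterate of SGD attains it when the learning rate decays linearly [2, 3]. With a constant learning rate it loses a factor of order $\sqrt{\log T}$ [2]. The momentum methods known to be optimal *increase* the momentum, and they still shrink the coefficient of the gradient [4, 10, 11, 12].

**Momentum decay.** Chen et al. [1] go the other way. They fix the learning rate and lower the momentum according to

$$\frac{\beta_t}{1-\beta_t}=\Big(1-\frac tT\Big)\frac{\beta_{\rm init}}{1-\beta_{\rm init}}. \tag{1}$$

In their experiments this rule competes with the best learning rate schedules, while the other momentum schedules fall well behind. Their convex theorem does not address this. It concerns a different schedule, exact gradients and an averaged iterate. We therefore ask: *which momentum decays can do the work of an optimal learning rate decay?*

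**Table 1.** Worst-case error of the last iterate, divided by $GD/\sqrt T$. The constant learning rate and the initial momentum are tuned for each $T$.

| Momentum schedule | Ratio |
|---|---|
| Constant, including zero | $\Theta(\sqrt{\log T})$ |
| Linear or exponential | $\Theta(\sqrt{\log T/\log\log T})$ |
| Cosine | $\Theta((\log T)^{1/4})$ |
| **Demon** | $1+\Theta\big((\log T)^{2/3}\,T^{-1/3}\big)$ |

**This paper.** We prove four results.

- For every decay schedule and learning rate, the worst-case error is within universal constants of an explicit sum of three terms (Theorem 1).
- With $\kappa\asymp1/(1-\beta_{\rm init})$, the tuned error of Demon is $\frac{GD}{\sqrt T}\sqrt{1+\Theta(\kappa^{-1}\log T+\kappa^2/T)}$ (Theorem 2).
- The competing monotone schedules of [1] have the rates in Table 1 (Theorem 3).
- Asymptotic minimax optimality forces equation (1) in the limit (Theorem 4).

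To our knowledge, Theorem 2 is the first dimension-free optimal last-iterate guarantee on this class for SGD with momentum (SGDM) at a constant learning rate. All our upper bounds allow stochastic gradients, and all our lower bounds use exact subgradients.

## 2 Preliminaries

**SGDM.** Starting from $\theta_{-1}=\theta_0$, the method runs

$$\theta_{t+1}=\theta_t-\eta g_t+\beta_t(\theta_t-\theta_{t-1}),\qquad t=0,\dots,T-1,$$

with constant $\eta>0$, and returns $\theta_T$. A *decay schedule* is a deterministic sequence $1\ge\beta_0\ge\dots\ge\beta_{T-1}\ge0$. We put $\beta_T=0$.

**Problem class.** The function $f:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz. It has a minimizer $\theta^\star$ with $\|\theta_0-\theta^\star\|\le D$. The conditional mean $\bar g_t$ of $g_t$ given the past lies in $\partial f(\theta_t)$, and $\mathbb E\|g_t\|^2\le G^2$.

Let $\mathcal E=\mathcal E(\eta,\beta)$ be the supremum of $\mathbb Ef(\theta_T)-f(\theta^\star)$ over all such problems in all dimensions, and let $\mathcal E^*=\inf_\eta\mathcal E$. From now on $G=D=1$. To restore units, multiply errors by $GD$ and learning rates by $D/G$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

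**Total contribution of a gradient.** Unrolling the recursion gives

$$\theta_t=\theta_0-\eta\sum_{s<t}W_{t,s}\,g_s,\qquad W_{t,s}=\sum_{i=s}^{t-1}\prod_{k=s+1}^{i}\beta_k\in[1,t-s]. \tag{2}$$

The weight of $g_t$ in the output is $c_t=W_{T,t}$. With $c_T=0$, it satisfies $c_t=1+\beta_{t+1}c_{t+1}$. Define

$$C_t=\sum_{s=t}^{T-1}c_s,\qquad V=\sum_{t=0}^{T-1}\frac{c_t^2}{C_t}.$$

For a decay schedule, backward induction gives

$$c_{t+1}\le c_t\le c_{t+1}+1,\qquad \tfrac12c_t(c_t+1)\le C_t\le(T-t)c_t. \tag{3}$$

Hence $c_t\le1+\beta_tc_t$. Together with a comparison to a geometric sum, this gives

$$(1-\beta_t)c_t\le1,\qquad c_t\ge\tfrac12\min\Big\{n,\frac1{1-\beta_{t+n-1}}\Big\}\quad(1\le n\le T-t). \tag{4}$$

Finally, (3) and an integral comparison give

$$\max\{1,\log T\}\le\sum_{t<T}\frac{c_t}{T-t}\le V\le2T,\qquad \sum_{t<T}\frac{c_t^2}{C_t^2}\le\sqrt2\sum_{t<T}\frac{c_t}{C_t^{3/2}}\le3\sqrt2. \tag{5}$$

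## 3 Demon: an optimal momentum decay

Write

$$K=\frac{\beta_{\rm init}}{1-\beta_{\rm init}},\qquad q=\frac K{T+K},\qquad\kappa=1+qT.$$

With $n=T-t$, rule (1) reads $\beta_t=qn/(1+q(n-1))$. Backward induction then gives

$$c_t=1+q(T-1-t),\qquad\beta_tc_t=q(T-t)\qquad(t<T). \tag{6}$$

Chen et al. designed (1) to make the total contribution linear in $t$ under the approximation that $\beta$ is frozen. By (6), it is exactly linear. If $K\le T$, then $\kappa$ is within a factor 2 of $1/(1-\beta_{\rm init})$.

**Formal intuition.** Three things can go wrong. The method may not travel far enough, which costs $1/(\eta C_0)$. Gradients may leave displacements that later steps cannot undo, which costs $\eta V$. The method may also gain speed on a steep slope and coast far up a shallow one. This *overshoot* costs $c_0^2/C_0$.

To show that nothing else goes wrong, we use the following weights. Let $M_T=\mu_T=2$ and

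$$\mu_t=\frac{c_t}{M_{t+1}},\quad M_t=M_{t+1}+\mu_t\quad(t<T),\qquad\lambda_t=\frac{1-\beta_t\mu_t^2}{M_t}\quad(t\le T).$$

Then $M_t=\sum_{s=t}^T\mu_s$. Since $c_{t-1}-\beta_tc_t=1$, we also have

$$M_t^2=M_{t+1}^2+2c_t+\mu_t^2\quad(t<T),\qquad\lambda_t=\mu_{t-1}-\beta_t\mu_t\quad(1\le t\le T). \tag{7}$$

The key fact is that decreasing momentum makes $\lambda_t$ increase.

**Lemma 1.** *For every decay schedule, $4+2C_t\le M_t^2\le4+3C_t$ and $0\le\lambda_0\le\lambda_1\le\dots\le\lambda_T$.*

*Proof.* If $c_t\le M_{t+1}$, then

$$M_t-1-c_t=\frac{(M_{t+1}-1)(M_{t+1}-c_t)}{M_{t+1}}\ge0,$$

so $c_{t-1}\le M_t$. By backward induction, $\mu_t\le1$ for $t<T$. This gives $\lambda_t\ge0$ and, by (7), the bounds on $M_t^2$. By (3), $M_{t+1}^2\ge4+c_t(c_t-1)\ge3c_t$. Therefore $\mu_t/M_t\le1/4$ for $t<T$.

Put $\rho_t=\mu_{t+1}/\mu_t$ and $h_t=1+\beta_t-\beta_{t+1}\rho_t(1+\rho_t)$. Using both expressions for $\lambda_{t+1}$, we get

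$$M_t(\lambda_{t+1}-\lambda_t)=\mu_t^2h_t. \tag{8}$$

We show $h_t\ge0$ by backward induction. It holds at $t=T-1$ because $\beta_T=0$.

Suppose that $h_t\ge0$ but $h_{t-1}<0$. Write

$$\beta=\beta_t,\qquad \rho=\rho_{t-1},\qquad \sigma=\mu_t/M_t\le\tfrac14,\qquad H(x)=1+\beta-\beta x(1+x).$$

Since $\beta_{t-1}\ge\beta$, we have $H(\rho)\le h_{t-1}<0\le H(1)$. So $\beta>0$, and the positive root $u_*$ of $H$ satisfies

$$1\le u_*<\rho=\frac{c_t}{c_{t-1}(1-\sigma)}\le\frac43.$$

Let $u=\beta_{t+1}\rho_t/\beta\in[0,\rho_t]$. Then $H(u)\ge h_t\ge0$, so $u\le u_*$. Dividing (8) by $M_t\mu_t$ and using (7) gives

$$\frac1\rho=1+\beta-\beta u-\sigma h_t\ge\phi(u),\qquad\phi(x):=1+\beta-\beta x-\sigma H(x).$$

On $[0,3/2]$ we have $\phi'(x)=\beta(\sigma(1+2x)-1)\le0$. Hence

$$\frac1\rho\ge\phi(u_*)=\beta u_*^2=\frac{u_*^2}{u_*^2+u_*-1}\ge\frac1{u_*}.$$

The last step is $(u_*-1)^2(u_*+1)\ge0$. This contradicts $u_*<\rho$. ∎

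**Connection to previous algorithms.** For $\beta\equiv0$, the recursion for $M_t$ is that of Zamani and Glineur [2]. The factorization $c_t=\mu_tM_{t+1}$ is the one that Defazio et al. [3] apply to learning rates. The next proof combines their approach with the treatment of the momentum term by convexity in [8]. Lemma 1 is what makes these compatible.

**Convergence analysis.** Let $S=\sum_{t=0}^T\mu_t^2$.

**Lemma 2.** *For every decay schedule,*

$$\mathcal E\le\min\Big\{1,\ \frac1{2\eta M_0^2}+\mu_0^2\Big\}+\frac{\eta S}2, \tag{9}$$

$$\mathcal E\le\frac1{2\eta M_0^2}+\frac{\eta S}2+2\eta\sum_{s=1}^Ts\Big(\beta_s\mu_s^2-\frac{M_0-M_s}{M_0}\Big)_+. \tag{10}$$

*Proof.* Let $g_T=\bar g_T$ be the subgradient of least norm at $\theta_T$. Fix $\ell\in[0,1/M_0]$ and set

$$w_t=\ell(\theta_0-\theta^\star)-\eta\sum_{s<t}\mu_sg_s.$$

Expanding $\|w_{t+1}\|^2$ and summing gives

$$\sum_{t=0}^T\mu_t\,\mathbb E\langle\bar g_t,w_t\rangle\le\frac{\ell^2}{2\eta}+\frac{\eta S}2. \tag{11}$$

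Let $v_s=\theta_s-\theta_{s-1}$, so that $v_0=0$ and $-\eta g_s=v_{s+1}-\beta_sv_s$. By (7),

$$w_t=\ell(\theta_0-\theta^\star)+\sum_{s=1}^t\lambda_sv_s+\beta_t\mu_tv_t.$$

For $s\ge1$ put $\epsilon_s=(\ell-\lambda_s)_+$ and $\lambda_s'=\lambda_s+\epsilon_s$, and put $\lambda_0'=\ell$. By Lemma 1, $\lambda_s'$ is nondecreasing. Summation by parts gives

$$w_t=\ell(\theta_t-\theta^\star)+\sum_{s=1}^t(\lambda_s'-\lambda_{s-1}')(\theta_t-\theta_{s-1})+\beta_t\mu_tv_t-\sum_{s=1}^t\epsilon_sv_s.$$

Write $F_t=\mathbb Ef(\theta_t)-f(\theta^\star)$ and $\Delta_t=F_t-F_{t-1}$, with $\Delta_0=0$. Note that $|\Delta_s|\le\mathbb E\|v_s\|\le\eta s$. Apply the subgradient inequality to the first three terms of $w_t$, and $\|\bar g_t\|\le1$ to the last. This yields

$$\mathbb E\langle\bar g_t,w_t\rangle\ge\ell F_0+\sum_{s=1}^t\lambda_s\Delta_s+\beta_t\mu_t\Delta_t-2\eta\sum_{s=1}^ts\epsilon_s.$$

Multiply by $\mu_t$ and sum over $t$. Each $\Delta_s$ with $s\ge1$ receives the coefficient $\lambda_sM_s+\beta_s\mu_s^2=1$. So (11) becomes

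$$F_T\le(1-\ell M_0)F_0+\frac{\ell^2}{2\eta}+\frac{\eta S}2+2\eta\sum_{s=1}^TsM_s\epsilon_s.$$

Here $F_0\le1$. For $\ell=0$ and for $\ell=\lambda_0$, all $\epsilon_s$ vanish, which gives (9). The choice $\ell=1/M_0$ gives (10). ∎

We next give one hard problem for each of the three effects. The first tilts the classical hard function [6]. The second is a weighted form of the construction of Harvey et al. [5], which Li et al. [4] adapted to constant momentum. The third produces the overshoot.

**Lemma 3.** *The following hold for every decay schedule.*

*(a) For $r\in[0,1]$,*
$$\mathcal E\ge\sqrt{r^2+\frac{1-r^2}{T+1}}-\eta r^2C_0.$$

*(b) Let $\alpha_0,\dots,\alpha_{T-1}\ge0$ satisfy $\alpha_jC_{j+1}\le c_j$. Put $b=(1+\sum_j\alpha_j^2)^{-1/2}$, $P_t=\prod_{j<t}(1+\alpha_j)$ and $\Pi=(\sum_{t=0}^TP_t^2)^{1/2}$. Then*
$$\mathcal E\ge\frac b\Pi+\eta b^2\sum_{j<T}\alpha_j(c_j-\alpha_jC_{j+1}).$$

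*(c) Let $m$ be an integer with $1\le m\le1+c_0/2$. Let $\delta\ge0$ satisfy $\big(\delta+\frac12\eta m(m-1)\big)^2+(T+1)\delta^2\le1$. Then*
$$\mathcal E\ge\frac{\eta m^2c_0^2}{16C_0}+\Big(1-\frac{mc_0}{2C_0}\Big)\delta.$$

*Proof.* Each function below is a maximum of 1-Lipschitz affine pieces, and the oracle returns the gradient of an active piece.

(a) On $\mathbb R\times\mathbb R^{T+1}$ let

$$f(x,y)=\max\big\{0,\ rx+\sqrt{1-r^2}\,\max_iy_i\big\}.$$

The origin is a minimizer. Start at $(x_0,\delta\mathbf 1)$ with $x_0^2+(T+1)\delta^2=1$. Each gradient involves at most one $y$-coordinate, so some $y$-coordinate still equals $\delta$ at time $T$. By (2), $x_T\ge x_0-\eta rC_0$. The error is therefore at least $rx_0+\sqrt{1-r^2}\,\delta-\eta r^2C_0$. Maximizing over the starting point gives the claim.

(b) In $\mathbb R^{T+1}$, with basis $e_0,\dots,e_T$, let

$$p_t=b\Big(\sum_{j<t}\alpha_je_j-e_t\Big),\qquad f(\theta)=\max\Big\{-\frac b\Pi,\ \max_{0\le t\le T}\langle p_t,\theta\rangle\Big\}.$$

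Since $P_t=1+\sum_{j<t}\alpha_jP_j$, the unit vector $(P_0,\dots,P_T)/\Pi$ has inner product $-b/\Pi$ with every $p_t$. So it is a minimizer.

Start at $0$ and run SGDM with $g_t=p_t$. We check that these are subgradients. The coordinates $j\ge t$ of $\theta_t$ vanish, and for $j<t$,

$$\theta_{t,j}=\eta b\Big(W_{t,j}-\alpha_j\sum_{j<s<t}W_{t,s}\Big).$$

For $j<s<t$ we have $W_{t,j}=W_{s,j}+\beta_{j+1}\cdots\beta_sW_{t,s}$. Thus $W_{t,s}/W_{t,j}$ is nondecreasing in $t$, and is at most $c_s/c_j$. It follows that $\theta_{t,j}\ge0$, so $p_t$ is active at $\theta_t$. The final error is $b/\Pi+\langle p_T,\theta_T\rangle$, which is the stated expression.

(c) Let $r=mc_0/(4C_0)$, which is at most $1/2$ by (3). On $\mathbb R\times\mathbb R^{T+1}$ let

$$f(x,y)=\max\big\{0,\ x,\ -rx+(1-r)\max_iy_i\big\}.$$

The origin is a minimizer. Start at $x_0=\delta+\eta m(m-1)/2$ and $y=\delta\mathbf 1$.

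By (2), no $y$-coordinate ever exceeds $\delta$, and $x_t\ge x_0-\eta t(t+1)/2\ge\delta$ for $t<m$. So the piece $x$ is active for $t<m$, and we let the oracle return it. Later gradients have $x$-component at least $-r$. Since $c_t\ge c_0-t$,

$$-x_T\ge\eta m(c_0-m+1)-\delta-\eta rC_0\ge\frac{\eta mc_0}4-\delta.$$

Some $y$-coordinate still equals $\delta$ at time $T$. Hence the error is at least $-rx_T+(1-r)\delta$, which gives the claim. ∎

**Theorem 1.** *For every $T\ge1$, every $\eta>0$ and every decay schedule,*

$$\frac B{29}\le\mathcal E\le\frac{5B}2,\qquad B=\min\Big\{1,\frac1{\eta C_0}\Big\}+\eta V+\frac{c_0^2}{C_0}.$$

*Consequently,*

$$\mathcal E^*\asymp\sqrt{\frac V{C_0}}+\frac{c_0^2}{C_0}. \tag{12}$$

*Proof.* By (3) and Lemma 1, $C_t\le1+2C_{t+1}\le M_{t+1}^2$. So $\mu_t^2\le c_t^2/C_t$ for $t<T$, and $S\le4+V\le5V$. The upper bound now follows from (9).

The lower bound follows from the three estimates

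$$\mathcal E\ge\min\Big\{\frac12,\frac1{4\eta C_0}\Big\},\qquad\mathcal E\ge\frac{\eta V}9,\qquad\mathcal E\ge\frac{c_0^2}{16C_0}. \tag{13}$$

For the first, take $r=\min\{1,1/(2\eta C_0)\}$ in Lemma 3(a). For the second, take $\alpha_j=c_j/(2C_j)$ in Lemma 3(b), and note that $b^2\ge4/9$ by (5).

If $\eta c_0^2\le4$, the third estimate follows from the first, because $c_0^2\le2C_0$. Otherwise use Lemma 3(c) with $\delta=0$ and $m=\lceil\eta^{-1/2}\rceil$. This choice is admissible, since $m\le1+c_0/2$ and $\eta m(m-1)/2\le\eta(m-1)^2\le1$.

Finally, the first two terms of $B$ have infimum $\min\{1,2\sqrt{V/C_0}\}$ over $\eta$. Since $V\le2T\le2C_0$, this gives (12). ∎

For Demon we can also identify the leading constant and the order of the first correction.

**Theorem 2.** *Run Demon with $T\ge4$ and $0\le K\le T$. For every $\eta>0$,*

$$\mathcal E\le\frac1{2\eta\kappa T}+\frac{\eta\kappa}2\Big(1+\frac{4+\log T}\kappa+\frac{128\kappa^2}T\Big). \tag{14}$$

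*Moreover, there are universal constants $a>0$ and $T_0$ such that for $T\ge T_0$,*

$$\sqrt{\frac{1+aR}T}\le\mathcal E^*\le\sqrt{\frac{1+128R}T},\qquad R=\frac{\log T}\kappa+\frac{\kappa^2}T. \tag{15}$$

*Proof.* Here $q\le1/2$. From (3), (5) and (6) we read off

$$\frac{\kappa T}2\le C_0\le\kappa T,\qquad\frac\kappa2\le c_0\le\kappa,\qquad\frac{c_0^2}{C_0}\ge\frac\kappa{2T},\qquad V\ge\max\{c_0,\log T\}. \tag{16}$$

*Upper bound.* For $t<T$ let $j=T-1-t$ and $Q=4+2C_{t+1}=4+2j+qj(j-1)$. Then

$$c_t^2-qQ=1+q^2j-4q,\qquad(j+1)(1+q^2j)\le Q.$$

Thus $\mu_t^2\le c_t^2/Q\le q+1/(T-t)$, and so $S\le\kappa+4+\log T$. Also $M_0^2\ge2C_0\ge\kappa T$.

It remains to bound the sum in (10). By (6), $\beta_s\le q(T-s)$, so $\beta_s\mu_s^2\le2q$. Since $M_0^2\le4C_0$ and $c_t$ is nonincreasing,

$$\frac{M_0-M_s}{M_0}\ge\frac{M_0^2-M_s^2}{2M_0^2}\ge\frac{C_0-C_s}{4C_0}\ge\frac s{4T}.$$

The sum is therefore at most

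$$\frac1{4T}\sum_{s\ge1}s(8qT-s)_+\le\frac{(8qT)^3}{16T}\le\frac{32\kappa^3}T.$$

This proves (14). Minimizing over $\eta$ gives the upper bound in (15).

*Lower bound.* Fix $\eta$ and let $T$ be large. By (12) and (16), $T\mathcal E^2\gtrsim R$. This settles the case $R\ge R_0$, for a large universal $R_0$. We may therefore assume $T^{-1/3}\le R\le R_0$, the left inequality being automatic. It suffices to show that $\sqrt T\,\mathcal E-1\gtrsim R$.

Put $\gamma=\eta\kappa\sqrt T$. If $\gamma\le1/8$ or $\gamma\ge36$, then (13) and (16) give $\sqrt T\,\mathcal E\ge2$, and we are done. So assume $1/8\le\gamma\le36$.

*Case 1: $\kappa^{-1}\log T\ge R/2$.* Let $l=\lfloor T^{1/2}\rfloor$ and $L=\lfloor T^{11/20}\rfloor$. In Lemma 3(b) take

$$\alpha_j=\frac1{2(T-j)}\quad\text{if } l<T-j\le L,\qquad\alpha_j=0\quad\text{otherwise}.$$

Then $\alpha_jC_{j+1}\le c_j/2$ and $b=1-O(T^{-1/2})$. We have $P_t=1$ for $t\le T-L$. For all $t$ we have $P_t^2\le L/l$, because $(1+\frac1{2n})^2\le\frac n{n-1}$. Hence $\Pi^2\le T+1+L^2/l=T+O(T^{3/5})$, and

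$$\sqrt T\,\mathcal E\ge1-O(T^{-2/5})+\frac{\gamma b^2}{4\kappa}\sum_{n=l+1}^L\frac1n.$$

The last term has order $\kappa^{-1}\log T\asymp R$. Since $R\ge T^{-1/3}$, it absorbs the error term.

*Case 2: $\kappa^2/T\ge R/2$.* Now $T^{1/3}\lesssim\kappa\lesssim\sqrt T$. Let $m=\lfloor\min\{\kappa,\sqrt T\}/40\rfloor$ and $u=\eta m^2$. Then

$$m\asymp\kappa,\qquad u\asymp\frac\kappa{\sqrt T},\qquad u\le\frac1{32}\min\Big\{1,\frac\kappa{\sqrt T}\Big\}.$$

Take $\delta=(1-u^2/2)/\sqrt{T+3}$. The pair $(m,\delta)$ is admissible in Lemma 3(c), since $m\le c_0/2$ and

$$(\delta+u/2)^2+(T+1)\delta^2\le(T+3)\delta^2+u^2/2\le1.$$

By (16), $mc_0/(2C_0)\le\kappa/T$. Therefore

$$\sqrt T\,\mathcal E\ge1+\frac{u\kappa}{32\sqrt T}-\frac{u^2}2-O\Big(\frac\kappa T\Big)\ge1+\frac{u\kappa}{64\sqrt T}-O\Big(\frac\kappa T\Big).$$

The gain has order $\kappa^2/T\asymp R$. It absorbs the error term because $\kappa\gtrsim T^{1/3}$. ∎

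In the remaining range $K>T$ we have $c_0^2/C_0\ge c_0/T\ge1/2$, so the error is at least $1/32$ by (13).

**Practical suggestions.** By Theorem 2, tuned Demon has the optimal *order* exactly when $\log T\lesssim\kappa\lesssim\sqrt T$. It has the optimal *constant* exactly when $\log T\ll\kappa\ll\sqrt T$, and then $\eta=D/(\kappa G\sqrt T)$ suffices. The correction $R$ is smallest at $1-\beta_{\rm init}\asymp(T\log T)^{-1/3}$, which gives the last row of Table 1. So the initial momentum should grow with the horizon, but it need not be tuned finely.

## 4 Related work

Harvey et al. [5] showed that the last iterate of SGD loses a logarithm under standard step sizes. Jain et al. [9] removed it with a horizon-dependent schedule. Zamani and Glineur [2] found the exact worst case for constant steps and proved that linear decay is exactly optimal. Defazio et al. [3] obtained the stochastic version. Rates in a fixed dimension can differ from the dimension-free ones [13]. Our hard problems have dimension at most $T+2$.

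For momentum, the closest work is that of Li, Liu and Orabona [4]. For constant $\beta$ and $\eta$, their lower bound reads $(1-\beta)\eta\log T/4$ in our notation. It leaves room for a horizon-dependent $\beta$ near 1 to remove the logarithm. Estimates (4), (5) and (13) give instead

$$\mathcal E\gtrsim\frac\eta{1-\beta}\log\big(eT(1-\beta)\big)\qquad\text{when }T(1-\beta)\ge1,$$

and Theorem 3 below rules out every constant momentum. The optimal momentum methods of [4, 10, 11, 12] amount to averaging, with increasing momentum and a shrinking gradient coefficient. Momentum that decreases toward a known horizon also appears in OGM-G [15], which targets the gradient norm of smooth functions.

Zoll and Grimmer [7] characterize the *exactly* optimal fixed-step subgradient methods. They show that all of them weight the gradients linearly in the output. Inequality (17) below is a stability version of that statement for momentum decay.

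## 5 Comparison of schedules

Besides Demon and constant momentum, the monotone schedules tested in [1] have the form $\beta_t=\beta_{\rm init}\psi(t/T)$:

- *Linear:* $\psi(s)=1-s$.
- *Exponential:* $\psi(s)=e^{-\nu s}$. We fix $\nu>0$ and let the hidden constants depend on it.
- *Cosine:* $\psi(s)=(1+\cos\pi s)/2$.

**Theorem 3.** *As $T\to\infty$, the infimum of $\sqrt T\,\mathcal E$ over $\eta>0$ and $\beta_{\rm init}\in[0,1]$ has order*

- *$\sqrt{\log T}$ for constant momentum;*
- *$\sqrt{\log T/\log\log T}$ for linear and exponential decay;*
- *$(\log T)^{1/4}$ for cosine decay.*

*Proof.* We evaluate (12). Write $k=c_0\in[1,T]$ and $\varepsilon=1-\beta_{\rm init}$. By (4), $\varepsilon\le1/k$.

*Constant momentum.* If $k\ge T^{2/3}$, then $c_0^2/C_0\ge T^{-1/3}$. Otherwise, (4) gives $c_t\ge k/2$ whenever $T-t\ge k$. Then $V\gtrsim k\log T$ by (5), while $C_0\le kT$. This proves the lower bound, and $\beta\equiv0$ attains it.

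*Lower bounds for the three decays.* We have $1-\beta_t\asymp\varepsilon+(t/T)^p$, where $p=2$ for cosine and $p=1$ otherwise. By (3) and (4), $c_t\lesssim\min\{k,(T/t)^p\}$. Summing gives

$$C_0\lesssim T\log(ek)\quad(p=1),\qquad C_0\lesssim T\sqrt k\quad(p=2).$$

Let $L=Tk^{-1/p}$. We claim that $k\lesssim L$. This is clear for $k<2$. For $k\ge2$, taking $t=\lfloor k/2\rfloor$ gives $k/2\le c_t\lesssim(T/k)^p$, which is the claim.

For $s<L$ we have $1-\beta_s\lesssim1/k$. So (4), with $n=\lceil L/2\rceil$, gives $c_t\gtrsim k$ for all $t<L/2$. Hence $V\gtrsim\log T+Lk^2/C_0$, and

$$\frac{TV}{C_0}\gtrsim\frac{\log T}{\log(ek)}+\frac k{\log^2(ek)}\quad(p=1),\qquad\frac{TV}{C_0}\gtrsim\frac{\log T}{\sqrt k}+\sqrt k\quad(p=2).$$

Splitting at $k=\log^2T$ shows that the first expression is $\gtrsim\log T/\log\log T$. The second is at least $2\sqrt{\log T}$.

*Upper bounds for the three decays.* Take $\varepsilon=1/\log T$ and put $u_t=\varepsilon^{1/p}+t/T$. Then $c_t\asymp u_t^{-p}$. The upper estimate is (4). The lower estimate follows from (4) with $n=\lceil\log T\rceil$ when $t\le T/2$, and from $c_t\ge1$ otherwise. Thus $C_0\asymp T\log\log T$ for $p=1$, and $C_0\asymp T\sqrt{\log T}$ for $p=2$.

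For $t\le T/2$, the first $\lfloor Tu_t/4\rfloor$ terms of $C_t$ give $C_t\gtrsim Tu_t^{1-p}$. Therefore

$$V\lesssim\frac1T\sum_{t\le T/2}u_t^{-p-1}+\sum_{T/2<t<T}\frac1{T-t}\lesssim\log T.$$

Finally, $c_0^2/C_0\le(\log T)^2/T$ is negligible in (12). ∎

## 6 Effective learning rate and the uniqueness of Demon

SGDM is often compared with SGD at the effective learning rate $\eta/(1-\beta_t)$ [1, 14]. Its exact counterpart at a finite horizon is $\eta c_t$. We now show that near-optimality determines this quantity, and with it the momentum.

**Theorem 4.** *Suppose that a decay schedule and a learning rate satisfy $\mathcal E\le(1+\epsilon)/\sqrt{T+1}$, where $0<\epsilon\le1/4$. Then*

$$\frac1T\sum_{t<T}\Big|\eta c_t\sqrt{T+1}-\frac{T-t}{T+1}\Big|\le15\sqrt\epsilon. \tag{17}$$

*Suppose further that a decay schedule and a learning rate are given for each $T$, with $\sqrt T\,\mathcal E\to1$. Then $K_T:=1/(\eta\sqrt{T+1})\to\infty$, and for every $s\in(0,1)$,*

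$$\frac{\beta_{\lfloor sT\rfloor}}{1-\beta_{\lfloor sT\rfloor}}=(1+o(1))\,(1-s)\,K_T.$$

*Proof.* Write $z_t=\eta c_t\sqrt{T+1}$ and $z_t^*=(T-t)/(T+1)$ for $t<T$. The mean of $z_t^*$ is $1/2$. Let $\bar z$ be the mean of $z_t$, and let $X$ be the mean of $(z_t-z_t^*)_+$. The left side of (17) equals $2X+\frac12-\bar z$.

Apply Lemma 3(a) with $Tr^2=\xi:=2\sqrt\epsilon$. It gives

$$1+\epsilon\ge\sqrt{1+\xi}-\xi\bar z\ge1+\frac\xi2-\frac{\xi^2}8-\xi\bar z.$$

Hence $\frac12-\bar z\le\sqrt\epsilon$.

Next let $\tau=\sqrt\epsilon/2\le1/4$. In Lemma 3(b) take $\alpha_j=\tau/T$ if $z_j>z_j^*$, and $\alpha_j=0$ otherwise. Then $\alpha_jC_{j+1}\le\tau c_j$ and $b\ge1-\tau^2/2$. Put

$$A_t=\sum_{j<t}\alpha_j\le\tau,\qquad Y=\frac1{T+1}\sum_{t=0}^TA_t=\sum_{j<T}\alpha_jz_j^*\le\frac\tau2.$$

Since $P_t^2\le e^{2A_t}\le1+2A_t+3\tau^2$, we get $b\sqrt{T+1}/\Pi\ge1-Y-2\tau^2$. Also $\sum_j\alpha_jz_j=Y+\tau X$. The lemma now gives

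$$1+\epsilon\ge1-Y-2\tau^2+(1-2\tau)(Y+\tau X)\ge1-3\tau^2+\frac{\tau X}2.$$

So $X\le14\tau=7\sqrt\epsilon$, and (17) follows.

For the second claim, (5) and (13) give $\eta\log T\le9\mathcal E$, so $K_T\to\infty$. By (3) and (13), $c_0/T\le16\mathcal E\to0$. For $1\le t<T$ let

$$d_t=1-(1-\beta_t)c_t=c_{t-1}-c_t\ge0.$$

These numbers sum to at most $c_0=o(T)$. Moreover,

$$\frac1{K_T(1-\beta_t)}=\frac{z_t}{1-d_t},$$

where both sides may be $+\infty$. By (17), the functions $s\mapsto1/\big(K_T(1-\beta_{\lfloor sT\rfloor})\big)$ therefore converge in measure to $1-s$. They are monotone and the limit is continuous, so they converge at every $s\in(0,1)$. Subtracting $1/K_T\to0$ finishes the proof. ∎

The right effective learning rate is not sufficient. Take $\beta_t\equiv1$ and $\eta=(T+1)^{-3/2}$. Then $\eta c_t=(T-t)/(T+1)^{3/2}$ is precisely the optimal SGD schedule of [2], yet overshoot gives $\mathcal E\ge1/16$ by (13).

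This example also shows that the $o(1)$ in our optimality statement cannot be removed. Letting $\epsilon\to0$ in (17), exact optimality would force $c_t=T-t$, and hence $\mathcal E\ge1/16$. So for $T\ge256$, no decay schedule attains $1/\sqrt{T+1}$ exactly.

## 7 Conclusion

On convex Lipschitz problems, momentum decay at a constant learning rate asymptotically matches the best learning rate schedule, leading constant included. The initial momentum must be large enough to remove the last-iterate logarithm and small enough to avoid overshoot. The shape of the decay is then forced, and it is the one that Chen et al. chose heuristically. These are worst-case statements about SGDM on convex problems. They agree with the advantage of Demon over other momentum schedules reported in [1], but they do not cover neural network losses or the Adam variant.
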